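# Buffers That Stop a Coasting Output of Relative Degree r with Near-Minimal Braking Need Θ(r²/log r) Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** High Relative Degree POLICEd RL enforces a constraint of relative degree $r$ on a black-box system by testing a policy at the vertices of a buffer polytope. This buffer has a Fibonacci number of vertices, yet for $r\ge3$ it protects no state that coasts toward the constraint. We determine how complex a convex buffer must be to protect such a state under an upper bound on braking. Its price is the braking bound it needs divided by the physical minimum. With $n\ge r$ facets bounding the position, the best price is exactly $n^r/(n(n-1)\cdots(n-r+1))$. With $n$ vertices and $r$ large, it is $\exp\Theta(r^2/n)$ for $r\le n\le cr^2/\log r$, and it tends to $1$ for $n\ge Cr^2/\log r$. Any fixed price above $1$ therefore takes $\Theta(r^2)$ such facets, but only $\Theta(r^2/\log r)$ vertices.

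## I. Introduction

POLICEd reinforcement learning (RL) [2] makes a neural policy affine on a polytope [3] and certifies safety by testing its vertices. Bouvier, Nagpal and Mehr [1] extended it to constraints $y\le y_{max}$ of relative degree $r\ge2$. In the coordinates $y,\dots,y^{(r-1)}$, their smallest buffer has $F_{r+2}$ vertices, a Fibonacci number [1, Lemma 5].

For $r\ge3$, one inequality defining that buffer is $\ddot y\le-\beta\dot y$, with $\beta>0$. An approaching trajectory is thus covered only if it is already slowing down. This suggests a question: *how many vertices does a buffer need to stop a trajectory arriving at constant speed, and how much braking does each extra vertex save?*

Curved safe sets attain the physical braking limit [4], [5], and recent work measures a given safe set by the control authority it demands [6]. Invariant polytopes are classically built from Euler steps [7], and there are algorithms that prescribe their complexity [8]. These works do not say what complexity is necessary.

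Invariant polyhedra are closely tied to positive realizations [9], where the nearest lower bounds are found. Czaja, Jaming and Matolcsi [10] bound the size of invariant cones by counting zeros of a discrete impulse response, and they point out the lack of a general method when there are no zeros. Aldous and Shepp [11] showed that an absorption time of an $N$-state Markov chain has relative variance at least $1/N$. The steepest increase property of such times (see [12]) gives only a bound linear in $r$ for our problem.

Our contributions concern convex buffers all of whose states can be kept safe.

1. We find the exact trade-off between braking and the number of facets bounding the position. It is the reciprocal of the probability in the birthday problem.
2. We construct buffers with $O(r^2/\log r)$ vertices that stop a coasting state with $1+o(1)$ times the minimal braking.
3. We prove a matching lower bound on the number of vertices, valid for every feedback law.

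Section II formulates the problem and Section III solves it. Section IV evaluates the results for small $r$. The appendices contain the analytic estimates.

*Notation:* Inequalities between vectors are componentwise. We write $D=d/dt$, $g_b$ for the centered Gaussian density of variance $b$, and $\hat w(\omega)=\int e^{-i\omega x}w(x)\,dx$. Implied constants are absolute.

## II. Framework

Let $z_k:=D^k(y_{max}-y)$ for $0\le k<r$, and call $u:=-y^{(r)}$ the *braking*. Whatever the plant,
$$\dot z=Az+ue,\tag{1}$$
where $Az=(z_1,\dots,z_{r-1},0)$ and $e=(0,\dots,0,1)$. The constraint reads $z_0\ge0$. Increasing a coordinate of $z$ can only make a state safer.

**Definition 1.** Let $\mathcal B\subset\{z_0\ge0\}$ be a compact convex polytope and let $\mathcal B^+:=\mathcal B+\mathbb R^r_+$. We call $\mathcal B$ a *buffer of authority* $U>0$ if, from each of its points, some braking signal $u\le U$ keeps the state in $\mathcal B^+$. The buffer *protects* the states of $\mathcal B^+$. A *position facet* is a facet of $\mathcal B^+$ whose inequality involves $z_0$.

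Since $e^{tA}\ge0$, the condition is equivalent to invariance of $\mathcal B^+$ under $u\equiv U$. In particular, the convex hull of two buffers of authority $U$ is again one.

The Euler step
$$E_hz:=z+h(Az+Ue),\qquad h\ge0,$$
is affine, preserves order and commutes with the flow of $u\equiv U$. The inclusion $E_h\mathcal B\subset\mathcal B^+$ for one $h>0$ suffices for invariance. Indeed, it extends to $\mathcal B^+$ by monotonicity, to shorter steps by convexity, and to the flow by taking limits.

Definition 1 covers every safe polytope that is controlled invariant with $u\le U$. It also covers the buffer of [1, Lemma 5], which contains $0$ and is mapped into $\mathbb R^r_+$ by $E_{1/\beta}$ when $U$ is large enough.

The *coasting state* at distance $d>0$ and speed $v>0$ is $z^c:=(d,-v,0,\dots,0)$. Under $u\equiv U$ its position is $d-vt+Ut^r/r!$. It can therefore be kept safe if and only if
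$$U\ge U^*:=(r-1)!\,(1-1/r)^{r-1}v^r/d^{r-1}.$$

**Problem 1.** Find the infimum of the *price* $U/U^*$ over buffers that protect $z^c$ and have at most $n$ vertices, or at most $n$ position facets. We denote these infima by $\rho^{\rm v}_r(n)$ and $\rho^{\rm f}_r(n)$.

The scaling $z_k\mapsto ab^kz_k$ multiplies both $U$ and $U^*$ by $ab^r$, so the infima do not depend on $d$ or $v$. We may thus normalize to $v=1$ and $U=U_0:=r!/r^r$. Writing $d=r-1+\delta$, the position under full braking and the price are then
$$P(t)=(t/r)^r+r-1+\delta-t,\qquad \frac{U}{U^*}=\Big(1+\frac{\delta}{r-1}\Big)^{r-1}.\tag{2}$$

**Remark 1.** These buffers are certified as in [1]. Let a polytope $\mathcal P$ bound the remaining states, let the policy be affine on $\mathcal B\times\mathcal P$, and let $\varepsilon$ be an approximation measure there [1, Definition 2]. By the proof of [1, Lemma 1], the test $u\ge U+2\varepsilon$ at the vertices gives $u\ge U$ throughout. A trajectory starting in the interior of $\mathcal B^+$ then stays in that interior while it is in $\mathcal B\times\mathcal P$. A thin buffer can be thickened without changing $\mathcal B^+$ by adding $r$ vertices, obtained by moving one vertex far along each coordinate axis.

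## III. The Price of a Polytopic Buffer

### A. Buffer Design

Our buffers are built from Euler orbits, which either end with all inertia dissipated or close up into a cycle.

**Lemma 1.** *Let $F$ be smooth, $h>0$, $F_j:=(1+hD)^jF$ and $v^j:=(F_j(0),\dots,F_j^{(r-1)}(0))$. Assume that $F_j(0)\ge0$ and $F_j^{(r)}(0)\le U$ for $0\le j\le J$. If $v^J\ge0$ or $v^{J+1}=v^0$, then the convex hull of $v^0,\dots,v^J$ is a buffer of authority $U$.*

*Proof.* We have $E_hv^j\ge v^{j+1}$ for $j\le J$. If $v^J\ge0$, then also $E_hv^J\ge v^J$. In both cases $E_h\mathcal B\subset\mathcal B^+$. ∎

For $n\ge r$ define
$$\Pi_r(n):=\frac{n^r}{n(n-1)\cdots(n-r+1)},$$
and set $\Pi_r(n):=\infty$ for $n<r$.

Let $n\ge r$, $d=r-1$ and $v=1$, so that $U^*=U_0$. Take $h=r/n$ and $U=1/\big(\binom nrh^r\big)=\Pi_r(n)U^*$. Then
$$(E_h^jz^c)_0=r-1-jh+U\tbinom jrh^r,\qquad (E_h^jz^c)_1=-1+U\tbinom j{r-1}h^{r-1}.\tag{3}$$
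Both expressions vanish at $j=n-1$, the second is nondecreasing in $j$, and all other coordinates are nonnegative. The position thus decreases to $0$ in $n-1$ steps. Lemma 1 gives a buffer with at most $n$ vertices and price $\Pi_r(n)$.

To economize on facets instead, take
$$\{z:\ z_1\ge-1,\ \ z_k\ge0\text{ for }k\ge2,\ \ (E_h^jz)_0\ge0\text{ for all }j\ge0\}.\tag{4}$$
This set contains $z^c$ and is mapped into itself by $E_h$. The first two conditions give $(E_h^jz)_1\ge(E_h^jz^c)_1\ge0$ for $j\ge n-1$, so the inequalities with $j\ge n$ are redundant. The recession cone is $\mathbb R^r_+$. Hence (4) equals $\mathcal B^+$ for a buffer with at most $n$ position facets and price $\Pi_r(n)$.

### B. Optimal Complexity

**Theorem 1.** *For all $r\ge2$ and $n\ge1$,*
$$\rho^{\rm f}_r(n)=\Pi_r(n),\qquad \Pi_r\big(n\lfloor r/2\rfloor+1\big)\le\rho^{\rm v}_r(n)\le\Pi_r(n).$$

*Proof.* The upper bounds are constructions (3) and (4). The lower bounds are Lemma 2 below. ∎

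Since $\log\Pi_r(n)\sim r^2/(2n)$ as $r$ and $n/r$ grow, a fixed price $\rho>1$ takes $(1+o(1))r^2/(2\log\rho)$ position facets. Our central result shows that vertices obey the same law, up to a constant in the exponent, until the price is polynomial in $r$. The price then collapses.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) For all sufficiently large $r$ and all $r\le n\le cr^2/\log r$,*
$$\exp(cr^2/n)\le\rho^{\rm v}_r(n)\le\exp(r^2/n).$$

*(b) $\rho^{\rm v}_r(\lceil Cr^2/\log r\rceil)\to1$ as $r\to\infty$.*

*Hence, for every fixed $\rho>1$, the least number of vertices achieving price at most $\rho$ is $\Theta(r^2/\log r)$ as $r\to\infty$.*

The logarithm is gained by a cycle whose vertices are reused many times during one braking maneuver. Part (a) says that no arrangement of vertices gains more.

*Proof.* Part (b) is Lemma 3. For the upper bound in (a), convexity gives $-\log(1-i/n)\le-\frac rn\log(1-i/r)$ for $i<r$. Thus $\log\Pi_r(n)\le\frac rn\log(r^r/r!)\le r^2/n$.

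For the lower bound, normalize as in (2) and let $v^1,\dots,v^n$ list the vertices, with repetitions if needed. Invariance puts the velocity at each vertex in the tangent cone of $\mathcal B^+$. Therefore
$$Av^i+Ue=\sum_jQ_{ij}v^j+w^i,$$
where $w^i\ge0$ and $Q$ is a Markov generator. Also $z^c=\sum_ip_i(0)v^i+w(0)$ for a probability vector $p(0)$ and some $w(0)\ge0$. Consider the linear system
$$\dot p=Q^\top p,\qquad \dot w=Aw+\sum_ip_iw^i.$$
Differentiation shows that $\sum_ip_iv^i+w$ solves (1) with $u\equiv U$, so $P(t)=\sum_ip_i(t)v^i_0+w_0(t)$.

This system has dimension $N=n+r\le2n$. Its matrix has nonnegative off-diagonal entries, and its eigenvalues are those of $Q$ and $A$. For $c$ small, Lemma 4 gives $\delta=\Omega(r^2/n)$. Since $r^2/n\le r$, (2) yields the claim. The last assertion follows because $\rho^{\rm v}_r$ is nonincreasing. ∎

### C. Supporting Lemmata

We first take Euler steps that are as long as the buffer allows and count how often one is cut short. The count for vertices is akin to the zero count of [10].

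**Lemma 2.** *A buffer protecting $z^c$ has price at least $\Pi_r(n)$ if it has $n$ position facets, and at least $\Pi_r(n\lfloor r/2\rfloor+1)$ if it has $n$ vertices.*

*Proof.* Take $d=r-1$ and $v=1$. For every composition $E$ of Euler steps, we define values $q_i(E)$ and slopes $q_i'(E)$, $1\le i\le n$, such that:

1. $q_i(E_hE)=q_i(E)+hq_i'(E)$;
2. all $q_i(\mathrm{id})\ge0$, and $\min_iq_i(E)\ge0$ implies $(Ez^c)_0\ge0$;
3. if $i$ minimizes $q_i(E)$, then $q_i'(E)\ge0$.

*Facets.* All facets of $\mathcal B^+$ have nonnegative inner normals. Write the position facets as $\langle c^i,z\rangle\ge b_i$ with $c^i_0=1$, and set
$$q_i=\langle c^i,Ez^c\rangle-b_i,\qquad q_i'=\langle c^i,AEz^c+Ue\rangle.$$
Coordinates $1,\dots,r-1$ of $Ez^c$ never decrease when a step is added. The other facet inequalities therefore remain true, which gives property 2.

Subtracting $\min_iq_i$ from the position of $Ez^c$ gives a point of $\mathcal B^+$ on each minimizing facet, with unchanged velocity. Invariance gives property 3. The slopes never decrease, and one is nonnegative initially. Thus at most $n-1$ switches from negative to nonnegative slope can occur.

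*Vertices.* Set $q_i=(Ev^i)_0$ and $q_i'=(Ev^i)_1$. The minimum of $z\mapsto(Ez)_0$ on $\mathcal B^+$ is $\min_iq_i$, which gives property 2. Differentiating this function along the flow from a minimizing vertex gives property 3.

Along any sequence of steps, coordinate $r-1$ of $Ev^i$ switches between negative and nonnegative at most once. Consecutive switches of coordinate $k$ require opposite signs of coordinate $k+1$. By induction, $q_i'$ switches at most $r-1$ times, of which at most $\lfloor r/2\rfloor$ are upward.

*Conclusion.* Make each step as long as possible, subject to all $q_i\ge0$ and to total length at most $r$. If a step ends before the total is $r$, some $q_i$ with negative slope has reached zero. By property 3, its slope has switched upward. The total $r$ is therefore reached within $m$ steps, where $m=n$ for facets and $m=n\lfloor r/2\rfloor+1$ for vertices.

Let $e_r$ be the $r$-th elementary symmetric polynomial in the step lengths. Maclaurin's inequality gives
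$$0\le(Ez^c)_0=-1+Ue_r\le-1+U\tbinom mr(r/m)^r.$$
This is $U/U^*\ge\Pi_r(m)$. ∎

Next we split $P$ into a nearly periodic part, carried by a short cycle with fine steps, and a remainder that tolerates coarse steps.

**Lemma 3.** *There are buffers protecting $z^c$ with $O(r^2/\log r)$ vertices and price $1+o(1)$ as $r\to\infty$.*

*Proof.* Let $s=c_0\log r$, and take $f(x)=e^{x-s/2}-1-x$ and the function $w$ of Lemma 5 in Appendix A. Choose $c_0$ so small that $\int|w|\le r^{1/10}$. Let $\omega$ range over the multiples of $2\pi/\sqrt r$ in $[-\frac14,\frac14]$, and put
$$b_\omega:=\hat w(\omega)/\sqrt r,\qquad \tilde w(x):=\sum_\omega b_\omega e^{i\omega x}.$$
Then $\sum|b_\omega|\le r^{1/10}$. Poisson summation and Lemma 5(c),(d) give $\tilde w=w+o(1)$ and $\tilde w*g_s=w*g_s+o(1)$ uniformly on the period $|x|\le\sqrt r/2$. Hence $\tilde w\le f+o(1)$ on this period, and $\eta+\tilde w*g_s\ge0$ everywhere for some $\eta=o(1)$.

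Let $m=\lceil r^{7/4}\rceil$, $h'=\sqrt r/m$ and $\lambda_\omega=(e^{i\omega h'}-1)/h'$. Note that $|\lambda_\omega|\le\frac14$ and $\lambda_\omega=i\omega+O(r^{-5/4})$. Define the real function
$$W(t):=\eta+\sum_\omega b_\omega e^{-s\omega^2/2-i\omega r}e^{\lambda_\omega t}.$$

*The cycle.* The iterates $(1+h'D)^jW$ have period $m$ in $j$. Their values at $0$ are $\eta+(\tilde w*g_s)(jh'-r)\ge0$. Lemma 1 gives a buffer $\mathcal B_1$ with at most $m$ vertices and authority $U_1:=3r^{1/10}4^{-r}$. Since $U_0\ge e^{-r}$, we have $U_1=o(U_0)$.

*The remainder.* We apply Lemma 1 to $P-W$ with $h=s/r$ and $J=\lfloor(r+r^{1/4})/h\rfloor$. Subscripts now denote iterates of $1+hD$, and $x_j:=jh-r$. For $j\le J$, expanding the logarithm gives
$$e^{-s\omega^2/2-i\omega r}(1+h\lambda_\omega)^j=\exp\Big(i\omega x_j+\frac{s\omega^2x_j}{2r}+O(r^{-1/4})\Big).$$
Consequently
$$|W_j^{(l)}(0)|\le3r^{1/10}4^{-l}\quad\text{for all }l\ge0,\tag{5}$$
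and $W_j(0)\le f(x_j)+o(1)$ when $|x_j|\le r^{1/4}$. On the other hand,
$$P_j(0)=\prod_{i=0}^{r-1}\Big(1+\frac{x_j-ih}{r}\Big)-1-x_j+\delta.$$
The product equals $U_0\binom jrh^r\ge0$. For $|x_j|\le r^{1/4}$ it is $e^{x_j-s/2}(1+O(r^{-1/2}))$.

If $|x_j|\le r^{1/4}$ and $e^{x_j-s/2}\le r^{1/3}$, then $P_j(0)=f(x_j)+\delta+o(1)$. This is at least $W_j(0)$ for a suitable $0\le\delta=o(1)$. For every other $j\le J$ we have $P_j(0)\ge r^{1/4}-1$, which exceeds $W_j(0)$ by (5).

At the last step, $x_J-ih\ge r^{1/4}/2$ for $i<r$. For $1\le l<r$, we use $\prod_{i<l}(1-i/r)\ge U_0^{l/r}\ge e^{-l}$ to obtain
$$P_J^{(l)}(0)+\mathbf 1_{l=1}\ge e^{-l}\big(1+\tfrac12r^{-3/4}\big)^{r-l}\ge4^{-l}\exp(r^{1/4}/4).$$
By (5), the last point of the orbit is nonnegative. Lemma 1 gives a buffer $\mathcal B_2$ with at most $J+1$ vertices and authority $U_2:=U_0+U_1$.

*Assembly.* Let $U=U_1+U_2=(1+o(1))U_0$. The convex hull of $(U/U_1)\mathcal B_1$ and $(U/U_2)\mathcal B_2$ has authority $U$. It contains $z^c=(r-1+\delta,-1,0,\dots,0)$, which is the sum of the starting points of the two orbits. It has at most $m+J+1=O(r^2/\log r)$ vertices, and its price is $1+o(1)$ by (2). ∎

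The last ingredient bounds the order of positive realizations of $P$. It is proved in Appendices B and C.

**Lemma 4.** *There are absolute constants $c_1,C_1>0$ such that the following holds for large $r$. Let $M\in\mathbb R^{N\times N}$ have nonnegative off-diagonal entries and eigenvalues with nonpositive real parts. Suppose that $P(t)=p^\top e^{tM}q$ with $p,q\ge0$. If $r\le N\le r^2/(C_1\log r)$, then $\delta\ge c_1r^2/N$.*

## IV. Numerical Examples

The constants in Theorem 2 are far from optimized, so Theorem 1 is the relevant statement for small $r$. The following values come from its formula.

| Relative degree $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Price with $r$ position facets | 2 | 4.5 | 10.7 | 26.0 | 64.8 |
| Fewest position facets for price at most 2 | 2 | 6 | 10 | 17 | 24 |

The pendulum of [1] has $r=2$, $d=0.1$ rad and $v=1$ rad/s, so $U^*=5$ rad/s². Apart from the margin $2\varepsilon$, its triangular buffer asks for $10$ rad/s² at the fastest vertex. This is optimal for its two position facets. Six would lower the requirement to $6$ rad/s².

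For $r=3$, $d=2$ and $v=1$, construction (3) with $n=6$ gives the points
$$(2,-1,0),\ (1.5,-1,0.2),\ (1,-0.9,0.4),\ (0.55,-0.7,0.6),\ (0.2,-0.4,0.8),\ (0,0,1).$$
Their convex hull has authority $0.4$, against $U^*=2/9$.

## V. Conclusion and Future Work

Protecting a coasting state within a fixed factor of the minimal braking takes $\Theta(r^2/\log r)$ vertices and $\Theta(r^2)$ position facets. The lower bounds concern one convex polytope whose states are all protected. They do not constrain certificates based on curved safe sets.

We have not determined the constant at which the price collapses, nor $\rho^{\rm v}_r(n)$ exactly. Accelerating entry states and two-sided input bounds are natural next cases.

## Appendix

### A. A Nearly Band-Limited Window

**Lemma 5.** *Let $f(x)=e^{x-s/2}-1-x$. For large $s$ there is a smooth real function $w$ such that, uniformly as $s\to\infty$:*

- *(a) $w\le f+o(1)$;*
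- *(b) $w*g_s\ge-o(1)$;*
- *(c) $|w(x)|\le e^{O(s)-|x|/200}$;*
- *(d) $|\hat w(\omega)|\le e^{-s\omega^2}$ for $|\omega|\ge\frac14$.*

*Proof.* Let $\nu=1.01$, and let $a\ge4s$ be a large constant multiple of $s$. Let $Y$ be a centered variable with $\mathbb Ee^{\lambda Y}=e^{a\varphi(\lambda)}$ for $\operatorname{Re}\lambda<\nu$, where
$$\varphi(\lambda)=\frac{\lambda^2}2+\frac{\nu^2}{\nu-\lambda}-\nu-\lambda.$$
It is the sum of a Gaussian and a centered compound Poisson variable with exponential jumps. Set $\chi(x):=\mathbb P(|x-Y|\le a)$ and $w:=f\chi$. Chernoff's bound with $\lambda=1.005$ and $\lambda=-1$ gives (c).

Next,
$$H(\lambda):=\int e^{\lambda x}\chi(x)\,dx=e^{a\varphi(\lambda)}\frac{2\sinh(a\lambda)}{\lambda},$$
and $\hat w(\omega)=e^{-s/2}H(1-i\omega)-H(-i\omega)-H'(-i\omega)$. For $|\omega|\ge\frac14$, direct evaluation gives
$$\operatorname{Re}\varphi(1-i\omega)\le-1.3-\omega^2/2,\qquad \operatorname{Re}\varphi(-i\omega)\le-\omega^2/2.$$
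Thus $|\hat w(\omega)|=O(a^2(1+|\omega|))e^{-a\omega^2/2}$, which gives (d).

For $|x|\le2s$, Chernoff's bound shows that $1-\chi$ and $(1-\chi)*g_s$ are at most $2e^{-c'a}$, with $c'>0$ absolute. We choose $a/s$ to make this at most $e^{-8s}$. Since $f\ge-(1+s)\mathbf 1_{[-1,s]}$, we obtain (a).

The same lower bound holds for $w$ and gives (b) for $|x|\ge2s$. For $|x|\le2s$, we have $f*g_s=e^x-1-x\ge0$ and $f^2*g_s\le e^{6s}$. Cauchy–Schwarz gives $|(f(1-\chi))*g_s|\le e^{-s}$, which completes (b). ∎

### B. Loop Decomposition and Smoothing

In the setting of Lemma 4, put
$$s:=r^2/N,\quad \tau:=10^{-4},\quad \sigma^2:=10^{-9}s,\quad K:=\lfloor10^{-9}\sigma^2\rfloor,\quad b:=K/10.$$
Then $K\le10^{-18}r$, and $K/\log r$ is as large as we wish when $C_1$ is large.

We recall the classical relation between loop erasure and Poisson loop ensembles [13]. For a set $S$ of states, $(e^{tM_S})_{ij}$ is the total weight of paths in $S$ from $i$ to $j$ of duration $t$. A jump $k\to l$ has weight $M_{kl}$, and a stay of length $u$ at $k$ has weight $e^{M_{kk}u}du$. Let $\ell_i$ be the time spent at $i$ and $|\ell|$ the duration. *Discount* $\alpha>0$ multiplies weights by $e^{-\alpha|\ell|}$. Let $G^S(\alpha):=(\alpha-M_S)^{-1}$, with $G^S_{ii}:=0$ for $i\notin S$.

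Fix a self-avoiding path $\gamma$ of positive weight. Normalize the discounted weight of the paths in $S$ whose chronological loop erasure is $\gamma$. Cutting at last exits splits such a path into independent closed paths $\omega_l$, based at $\gamma_l$ and lying in $S_l:=S\setminus\{\gamma_1,\dots,\gamma_{l-1}\}$. Cramer's rule and $\log\det=\operatorname{tr}\log$ give, for vectors $\zeta\ge0$,
$$\mathbb Ee^{-\langle\zeta,\ell\rangle}=\frac{\Delta(\alpha\mathbf 1+\zeta)}{\Delta(\alpha\mathbf 1)}=\exp\int\big(e^{-\langle\zeta,\ell\rangle}-1\big)e^{-\alpha|\ell|}\,d\mu.\tag{6}$$
Here $\Delta(\zeta):=\det(\operatorname{diag}\zeta-M)_{S\setminus\gamma}/\det(\operatorname{diag}\zeta-M)_S$, and $\mu$ is the weight of closed paths in $S$ meeting $\gamma$, divided by their duration. So $\ell$ is distributed as the sum over a Poisson process of loops with intensity $e^{-\alpha|\ell|}\mu$.

Take $\zeta$ supported on $i$, and write $g=G^S_{ii}(\alpha)$ and $g'=G^{S\setminus\gamma}_{ii}(\alpha)\le g$. Then (6) equals $(1+g'\zeta_i)/(1+g\zeta_i)$, so $\ell_i$ has intensity $(e^{-u/g}-e^{-u/g'})\,du/u$. Hence, for $a\ge0$,
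$$\int\ell_ie^{-\alpha|\ell|}d\mu=g-g',\qquad \int_{\ell_i\ge a}\ell_ie^{-\alpha|\ell|}d\mu\ge e^{-a/g}(g-g').\tag{7}$$

Sorting all paths by loop erasure writes $P$ as a finite sum of nonzero *components* $\phi\ge0$. For a component, let $\psi\propto e^{-\alpha t}\phi(t)$ be the density of the duration $Z$. By (6), $Z$ is infinitely divisible with Lévy density $e^{-\alpha u}k(u)/u$, where
$$0\le k(u)\le\operatorname{tr}e^{uM}\le N.$$
Its mean is $m(\alpha):=\int e^{-\alpha u}k(u)\,du$ and its variance is at most $N/\alpha^2$. Differentiating its Laplace transform gives
$$t\psi(t)=\int_0^t\psi(t-u)e^{-\alpha u}k(u)\,du.\tag{8}$$

Call a law *regular* if it is the law of the sum of a Poisson process on $(0,\tau]$ and has variance $\sigma^2$. The next lemma, in the spirit of [11], finds variance of order $r^2/N$ in short loops alone.

**Lemma 6.** *If $\frac12\le\alpha\le2$ and $m(\alpha)\ge r$, then the law of $Z$ is a mixture of translates of regular laws, apart from a part of mass at most $e^{-s/64}$.*

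*Proof.* Cut the closed paths $\omega_l$ into pieces at the marks of an independent Poisson clock of rate $9/\tau$. Let $\Sigma$ record, for each $l$, the sequence of loop erasures of the pieces of $\omega_l$. Given $\Sigma$, the pieces are independent. Each obeys (6) in its set $S_l$, with discount $\beta:=\alpha+9/\tau\le10^5$.

Let $V$ be the integral of $|\ell|^2\mathbf 1_{|\ell|\le\tau}$ against the sum of their loop intensities. If $V\ge\sigma^2$, the conditional law of $Z$ has a regular convolution factor. It remains to bound $\mathbb P(V<\sigma^2)$.

Put $h:=r/(32N\beta)$, and call $i\in S_l$ *fast in* $\omega_l$ if $G^{S_l}_{ii}(\beta)<h$. Let $Z_f$ be the total time spent in fast states, and let $Z_L$ be the total duration of the pieces longer than $\tau$.

For a loop belonging to a piece, let $I$ be the sum of the times $\ell_i\ge h/10$ over states that are not fast. Then $I\le|\ell|$ and $|\ell|^2\ge hI/10$. By (7), the integral of $I$ is at least $0.9\,\mathbb E[Z-Z_f\mid\Sigma]$. Loops longer than $\tau$ contribute at most $\mathbb E[Z_L\mid\Sigma]$ to it. Therefore
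$$V\ge\frac h{10}\,\mathbb E[X\mid\Sigma],\qquad X:=0.9Z-Z_f-Z_L.\tag{9}$$
We estimate exponential moments at $\theta:=r/(8N)\le\frac18$.

*Fast states.* By the Schur complement formula, $1/G^S_{ii}(\lambda)$ is positive and concave for $\lambda>0$. So $\lambda G^S_{ii}(\lambda)$ is nondecreasing, and $G^{S_l}_{ii}(\frac14)\le4\beta h$ for fast $i$. Apply the Poisson representation to each $\omega_l$. Using $e^x-1\le xe^x$, $\alpha-2\theta\ge\frac14$ and (7), we get
$$\log\mathbb Ee^{2\theta Z_f}\le2\theta\sum_i\ \sum_{l:\ i\text{ fast in }\omega_l}\big(G^{S_l}_{ii}-G^{S_{l+1}}_{ii}\big)(\tfrac14)\le8\theta N\beta h=\frac{\theta r}4.$$
The second inequality holds because the inner sum telescopes.

*Long pieces.* Divide $[0,Z]$ into at most $3Z/\tau$ full cells of length $\tau/3$. Given the path, each cell is unmarked independently with probability $e^{-3}$. Unmarked cells cover at least a third of every piece longer than $\tau$, so $Z_L$ is at most $\tau$ times their number. Hence
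$$\mathbb E[e^{2\theta Z_L}\mid Z]\le e^{12e^{-3}\theta Z}\le e^{0.6\theta Z}.$$
The mean and variance bounds for $Z$, with $e^{-x}\le1-x+x^2/2$ in (6), now give
$$\log\mathbb Ee^{-2\theta(0.9Z-Z_L)}\le\log\mathbb Ee^{-\theta Z}\le-\theta r+2N\theta^2=-\frac{3\theta r}4.$$

By Cauchy–Schwarz, $\mathbb Ee^{-\theta X}\le e^{-\theta r/4}$. The inequalities of Jensen and Markov give $\mathbb P(\mathbb E[X\mid\Sigma]\le r/8)\le e^{-\theta r/8}=e^{-s/64}$. Outside this event, (9) gives $V\ge s/(2560\beta)\ge\sigma^2$. ∎

Let $T$ be the shift $T\phi(t):=\phi(t+6)$. Regular laws stay almost positive under a mild deconvolution.

**Lemma 7.** *Let $\varphi$ be the convolution of a regular law with $g_b$, and let $0\le\kappa\le810K$. For large $s$, we have $e^{\kappa(1-T)}\varphi\ge-e^{-\sigma^2/4}$ everywhere.*

*Proof.* Let $\Lambda$ be the intensity of the regular law and $q:=e^{\kappa(1-T)}\varphi$. Then $\int e^{\lambda y}q(y)\,dy=e^{\Psi(\lambda)}$, where
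$$\Psi(\lambda)=\int(e^{\lambda u}-1)\Lambda(du)+\frac{b\lambda^2}2+\kappa(1-e^{-6\lambda}).$$
Since $36e^6\kappa\le0.012\sigma^2$, we have $\sigma^2/2\le\Psi''\le2\sigma^2$ on $[-1,1]$ and $|\Psi'''|\le\sigma^2$ on $|\operatorname{Re}\lambda|\le1$. For $\theta\in[-1,1]$,
$$\Psi(\theta)-\operatorname{Re}\Psi(\theta+i\omega)\ge\begin{cases}\sigma^2\omega^2/4,&|\omega|\le1/\tau,\\ b\omega^2/2-2e^6\kappa\ge b\omega^2/4,&|\omega|\ge1/\tau.\end{cases}$$
The first case uses $1-\cos x\ge x^2/3$ on $[-1,1]$. Both bounds are $\Omega(\sigma^2\omega^2)$. Fourier inversion gives
$$q(y)=\frac{e^{\Psi(\theta)-\theta y}}{2\pi}\int e^{\Psi(\theta+i\omega)-\Psi(\theta)-i\omega y}\,d\omega.$$

Suppose $y=\Psi'(\theta)$ for some $\theta\in[-1,1]$. After rescaling $\omega$ by $\sigma$, Taylor expansion and dominated convergence show that the integral is $(1+o(1))\sqrt{2\pi/\Psi''(\theta)}$, uniformly. So $q(y)>0$.

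If $y>\Psi'(1)$, take $\theta=1$. The integral is $O(1/\sigma)$, and $\Psi(1)-y\le-\int_0^1\theta\Psi''(\theta)\,d\theta\le-\sigma^2/4$. The case $y<\Psi'(-1)$ is the same with $\theta=-1$. ∎

### C. Proof of Lemma 4

Suppose that $\delta\le b$. We build a linear functional that is nearly nonnegative on the components of $P$ but negative on $P$. This contradiction gives $\delta>b=\Omega(s)$.

Extend all functions by zero to $t<0$, and set $t_0:=r+b$. Define
$$\Phi(x):=e^{-2Kx}\sum_{j<K}\frac{(2Kx)^j}{j!},\qquad \mathcal L\phi:=\big[\Phi(e^{-6}T)(\phi*g_b)\big](t_0).$$
The Poisson tail bound gives $\Phi(1)\le(2/e)^K\le e^{-0.3K}$. We also have $1-\Phi(x)=\int_0^{2Kx}e^{-u}u^{K-1}du/(K-1)!$. Since $2e^{-3}<\frac1{10}$, the Taylor coefficients of $\Phi$ satisfy
$$\Phi_0=1,\qquad\sum_{j\ge1}|\Phi_j|e^{-3j}\le e^{K/10}\frac{(K/10)^K}{K!}\le e^{-K}.\tag{10}$$

*Step 1: $\mathcal LP\le-1+o(1)$.* The linear part of $P$, convolved with $g_b$, is at most $r-1+\delta-t_0\le-1$ at $t_0$. By (10), its shifts contribute $O(re^{-K})$.

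For the part $(t/r)^r$, Laplace inversion along $\lambda=1+i\omega$ gives the contribution
$$\frac{U_0}{2\pi}\int e^{\lambda t_0+b\lambda^2/2}\,\Phi(e^{6i\omega})\,\lambda^{-r-1}\,d\omega.$$
Because $K\le(r-1)/80$,
$$|\Phi(e^{6i\omega})|\le\Phi(1)e^{2K(1-\cos6\omega)}\le\Phi(1)(1+\omega^2)^{(r-1)/2}.$$
The contribution is therefore at most $U_0e^{r+3b/2-0.3K}=O(\sqrt r\,e^{-0.15K})=o(1)$.

*Step 2: a tail bound.* Let $\phi$ be a component with $m(\alpha)\le t_0$. Integrating (8) over $t>t_0$ and using $k\le N$ gives
$$\int_{t_0}^\infty t\psi(t)\,dt\le t_0\int_{t_0}^\infty\psi(t)\,dt+\frac N\alpha\int_0^{t_0}\psi(t)e^{-\alpha(t_0-t)}dt.$$
In terms of $\phi$, this reads
$$\int_{t_0}^\infty(t-t_0)e^{-\alpha(t-t_0)}\phi(t)\,dt\le\frac N\alpha\int_0^{t_0}\phi(t)\,dt.\tag{11}$$
Below, $R$ denotes any quantity of size $r^{O(1)}e^b$. Since $P(t)\le e^{t-r}+2r$, we have
$$\int_0^{t_0}P(t)\,dt+\int_{t_0}^\infty(t-t_0)e^{-2(t-t_0)}P(t)\,dt\le R.\tag{12}$$

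*Step 3: components with $m(\frac12)\le t_0$.* Let $B$ be their sum. Use (11) and (12) beyond $t_0+1$, and $B\le P$ before it. This gives
$$\int e^{-(t-t_0)_+/2}B(t)\,dt\le R.$$
Since $g_b(x)e^{|x|/2}\le e^{b/8}$, it follows that $0\le(B*g_b)(t_0+6j)\le Re^{b/8+3j}$ for $j\ge0$. By (10),
$$\mathcal LB\ge-Re^{b/8-K}=-o(1).$$

*Step 4: the other components.* Choose $\alpha\in[\frac12,2]$ with $m(\alpha)=t_0$, or take $\alpha=2$ if $m(2)>t_0$. Write $\phi(t)=a_\phi e^{\alpha(t-t_0)}\psi(t)$.

By (8), $\psi(t)\le N/t$, so $\mathbb P(|Z-t_0|\le1/N)\le\frac12$. Since $\mathbb EZ\ge t_0$, we get $\mathbb E(Z-t_0)_+\ge\frac12\mathbb E|Z-t_0|\ge1/(4N)$. Hence
$$a_\phi\le4N\int_{t_0}^\infty(t-t_0)e^{-\alpha(t-t_0)}\phi(t)\,dt.$$
Apply (11) when $m(\alpha)=t_0$, and recall that $\alpha=2$ otherwise. Summing and using (12) gives $\sum_\phi a_\phi\le R$.

Let $\kappa:=2Ke^{6(\alpha-1)}\le810K$. Moving the exponential factor through the convolution and the shifts gives
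$$\mathcal L\phi=a_\phi e^{b\alpha^2/2}\sum_{j<K}\frac{e^{-\kappa}\kappa^j}{j!}\big[e^{\kappa(1-T)}(\psi*g_b)\big](t_0+b\alpha+6j).$$
Split $\psi$ by Lemma 6, and apply Lemma 7 to the regular part. For the exceptional part, use $g_b\le1$ and $\|e^{\kappa(1-T)}\|\le e^{2\kappa}$ in the supremum norm. The Poisson weights sum to at most $1$, so
$$\mathcal L\phi\ge-a_\phi e^{2b}\big(e^{-\sigma^2/4}+e^{2\kappa-s/64}\big)\ge-a_\phi e^{-K}.$$
These components together contribute at least $-Re^{-K}=-o(1)$.

Steps 3 and 4 give $\mathcal LP\ge-o(1)$, which contradicts Step 1. ∎
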